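# A SHORT PROOF OF THE COTTLE–PANG LEAST-ELEMENT THEOREM FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Pang showed that a feasible linear complementarity problem satisfying Mangasarian's conditions (M1)–(M3) below has a solution generated by the least (or greatest) element of a polyhedral set, and that this solution is optimal for Mangasarian's linear program. We give a short, self-contained proof of their theorem, with the same polyhedral sets, solution formulas and uniqueness assertions. Their two principal cases are obtained from a single change of variables, and in these cases one identity gives both optimality and uniqueness. The proof uses no theorem of the alternative, no duality and no theory of Minkowski matrices.

AMS Subject Classifications: 90C33, 90C05, 15A39

Key Words: Linear complementarity, Least element, Z-matrix, Linear programming

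## 1. INTRODUCTION

Given an $n$-vector $q$ and an $n\times n$ matrix $M$, the linear complementarity problem $(q,M)$ asks for a vector $x$ with

$$x\ge 0,\qquad q+Mx\ge 0,\qquad x^T(q+Mx)=0. \tag{1.1}$$

The first two conditions define the feasible set $F$. We assume throughout that

$$MX=Y+qc^T, \tag{M1}$$

$$r^TX+s^TY\ge 0, \tag{M2}$$

$$r^T(X+C)+s^T(Y+C)>0. \tag{M3}$$

Here $r,s,c$ are nonnegative vectors, $C=\operatorname{diag}(c)$, and $X,Y$ are Z-matrices, that is, square matrices with no positive entry off the diagonal. Under these assumptions, Mangasarian [7] reduced $(q,M)$ to the linear program

$$\text{minimize } p^Tx \quad\text{subject to } x\in F,\qquad\text{where } p=r+M^Ts, \tag{1.2}$$

which is denoted by $(p,q,M)$. Cottle and Pang explained this reduction by means of least elements, first for $c=0$ in [2] and then for all $c\ge0$ in [3]. Our purpose is to give a simpler proof of their general result.

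We begin by recalling that result. It involves the sets

$$\mathcal U=\{u: u\ge0,\ Xu\le0,\ Yu\le0,\ c^Tu=1\},$$

$$\mathcal J=\{u: u\le0,\ Xu\ge0,\ Yu\ge0,\ c_iu_i\ge-1 \text{ for all } i\}.$$

The statement below collects Theorems 2.11, 2.19, 2.20, 2.28 and 2.29 of [3], together with Propositions 2.5 and 2.6 and Corollary 2.7 there. All references to [3], and all comparisons with it, concern the 1976 report.

**Theorem 1.1** (Cottle and Pang). *Assume (M1)–(M3).*

**(a)** *The set $\mathcal J$ has a least element $\bar u$. Suppose $\mathcal U\ne\emptyset$. Then $c^T\bar u\le-1$ and $\bar u/(c^T\bar u)\in\mathcal U$. For this and every other element $u$ of $\mathcal U$, the vector $-Xu$ solves both $(q,M)$ and $(p,q,M)$. If, in addition, all principal submatrices of $M$ are nonsingular, then $(p,q,M)$ has only one solution.*

**(b)** *Suppose $\mathcal U=\emptyset$, $F\neq\emptyset$ and $X$ is nonsingular. Then $1+c^TX^{-1}x$ is positive throughout $F$ or negative throughout $F$. In the positive (negative) case, the set*

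$$\mathcal L_1=\{v: Xv\ge(\le)\,0,\ \ q+Yv\ge(\le)\,0\}$$

*has a least (greatest) element $\bar v$, and $c^T\bar v<(>)\,1$. Both $(q,M)$ and $(p,q,M)$ are solved by*

$$\bar x=\frac{X\bar v}{1-c^T\bar v}.$$

**(c)** *Suppose $\mathcal U=\emptyset$, $F\ne\emptyset$ and $X$ is singular. Then $X$ has rank $n-1$. Let $u^1\neq0$ satisfy $X^Tu^1=0$. Then $x^Tu^1$ is positive throughout $F$ or negative throughout $F$. In the positive (negative) case, the set*

$$\mathcal L_2=\{v: u^1+Xv\ge(\le)\,0,\ \ Mu^1+Yv\ge(\le)\,0\}$$

*has a least (greatest) element $\bar v$, and $c^T\bar v<(>)\,0$. Both $(q,M)$ and $(p,q,M)$ are solved by*

$$\bar x=-\frac{u^1+X\bar v}{c^T\bar v}.$$

*In (b) and (c), $\bar x$ is the only solution of $(p,q,M)$ if $r^TX+s^TY>0$.*

The proof in [3] uses the Kuhn–Fourier theorem of the alternative and a lemma from [2] to select a Minkowski matrix (a Z-matrix with nonnegative inverse) from the rows of $X$ and $Y$. It then develops (b) and (c) separately. Each has its own auxiliary complementarity problem, sign analysis and optimality calculation. We know of no other proof for general $c$. Mangasarian's later paper [8] simplifies the conditions for solvability by linear programming, whereas Theorem 1.1 also asserts the least-element structure.

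The present proof rests on the observation that, when $\mathcal U=\emptyset$, the matrix $X+xc^T$ is nonsingular at every feasible $x$, whether or not $X$ is. This permits a single change of variables, (2.4), of which (b) and (c) are two instances. The identity (2.6) then gives optimality and uniqueness together. No Minkowski submatrix, auxiliary complementarity problem or fractional program is needed.

Several ingredients are not new. Lemma 2.1 is a standard fact from the least-element theory of Cottle and Veinott [4]. Obtaining complementarity by lowering one coordinate of a least element is also standard; see Tamir [9], and [2]. The substitution (2.4) is of the kind used by Charnes and Cooper [1], and its two instances occur separately in [3]. Part (a) is proved essentially as in [3], except for a shorter argument that $\bar u$ exists. The case $c=0$ of the linear programming formulation goes back to [6]; see [5] for a later account. None of these results is assumed below.

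As to notation, vector inequalities and minima are componentwise, and $e=(1,\dots,1)^T$. An element $\bar v$ of a set $S$ is *least* (*greatest*) if $\bar v\le(\ge)\,v$ for all $v\in S$. We write

$$w(x)=q+Mx,\qquad g(x)=r^Tx+s^Tw(x),\qquad f=X^Tr+Y^Ts.$$

Since $g(x)=p^Tx+s^Tq$, solving $(p,q,M)$ amounts to minimizing $g$ over $F$. Note that $g\ge0$ on $F$.

## 2. CONSTRUCTION FROM LEAST ELEMENTS

### 2.1. Preliminary discussion

Conditions (M2) and (M3) say that $f\ge0$ and $f_i+c_i(r_i+s_i)>0$ for every $i$. Hence

$$f+\gamma c>0\ \text{ for every }\gamma>0,\qquad\text{and}\qquad r+s>0. \tag{2.1}$$

For the second assertion, note that $r_i=s_i=0$ would give $f_i\le0$ by the Z-property, contrary to (M3).

We shall use the following consequence:

$$z\le0,\ \ z\ne0,\ \ Xz\ge0,\ \ Yz\ge0\quad\Longrightarrow\quad c^Tz<0\ \text{ and }\ \frac{z}{c^Tz}\in\mathcal U. \tag{2.2}$$

Indeed, such a vector has $f^Tz=r^TXz+s^TYz\ge0$, while $(f+c)^Tz<0$ by (2.1). Thus $c^Tz<0$, and dividing by this number gives an element of $\mathcal U$.

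One lemma supplies all the least elements that we need.

**Lemma 2.1.** *Let $A$ have at most one positive entry in each row, and suppose that $z\le0$ and $Az\ge0$ imply $z=0$. Then every nonempty set $P=\{v:Av\ge h\}$ has a least element.*

*Proof:* Fix $v^0\in P$ and let $P^0=\{v\in P:v\le v^0\}$. This closed set is bounded. For if $v^k\in P^0$ and $\|v^k\|\to\infty$, a limit point $z$ of $v^k/\|v^k\|$ would satisfy $z\le0$, $Az\ge0$ and $z\neq0$. So some $\bar v$ minimizes $e^Tv$ over $P^0$.

Let $v\in P$ and $m=\min(v,\bar v)$. A row $A_i$ of $A$ is nonpositive outside some column $j$. Choose $y\in\{v,\bar v\}$ with $y_j=m_j$. Then $A_im\ge A_iy\ge h_i$. Hence $m\in P^0$. Since $m\le\bar v$, the choice of $\bar v$ forces $m=\bar v$, that is, $\bar v\le v$. $\square$

### 2.2. The sets $\mathcal J$ and $\mathcal U$

*Proof of Theorem 1.1(a):* The set $\mathcal J$ contains $0$, and its constraint matrix consists of the blocks $-I$, $X$, $Y$, $C$. If $z\le0$ and $Xz,Yz,Cz\ge0$, then $c^Tz\ge0$, so $z=0$ by (2.2). Lemma 2.1 therefore gives a least element $\bar u$.

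Let $u\in\mathcal U$. Then $-u\in\mathcal J$, because $c_iu_i\le c^Tu=1$. Hence $c^T\bar u\le-1$, and $\bar u/(c^T\bar u)\in\mathcal U$ by (2.2). For $x=-Xu\ge0$, condition (M1) gives

$$w(x)=-Yu\ge0,\qquad g(x)=-f^Tu\le0.$$

So $x$ is feasible and minimizes $g$ over $F$, with value $0$.

Finally, let $J=\{i:r_i=0\}$. By (2.1), $s_i>0$ for $i\in J$. Hence every zero $x$ of $g$ in $F$ satisfies $x_i=0$ for $i\notin J$ and $w_i(x)=0$ for $i\in J$. Such an $x$ solves $(q,M)$. These equations also determine $x$ if $J$ is empty or the principal submatrix $M_{JJ}$ is nonsingular. $\square$

### 2.3. The case where $\mathcal U=\emptyset$

In this subsection we assume $\mathcal U=\emptyset$ and $F\ne\emptyset$. By (2.2), the matrix $A=\binom XY$ satisfies the hypotheses of Lemma 2.1. In particular, the cone $\{z:Xz\ge0,\ Yz\ge0\}$ has a least element. That element is $\le0$, since the cone contains $0$, and so it equals $0$ by (2.2). Thus

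$$Xz\ge0,\ \ Yz\ge0\quad\Longrightarrow\quad z\ge0. \tag{2.3}$$

**Lemma 2.2.** *If $\mathcal U=\emptyset$, then $X+xc^T$ is nonsingular for every $x\in F$.*

*Proof:* Let $(X+xc^T)z=0$. Replacing $z$ by $-z$ if necessary, assume $t=-c^Tz\ge0$. Then $Xz=tx\ge0$ and, by (M1), $Yz=t\,w(x)\ge0$. By (2.3), $z\ge0$, which forces $t=0$. Now $Xz=Yz=0$, so (2.3) applies to $-z$ as well. Hence $z=0$. $\square$

Call a pair $(a,\tau)\in R^n\times R$ *admissible* if no $v$ satisfies both $a+Xv=0$ and $\tau-c^Tv=0$. Fix such a pair, put $b=Ma+\tau q$, and consider the equations

$$a+Xv=\lambda x,\qquad \lambda=\tau-c^Tv. \tag{2.4}$$

Multiplying the first by $M$ and using (M1), we see that they imply

$$b+Yv=\lambda\,w(x). \tag{2.5}$$

Eliminating $\lambda$ from (2.4) gives $(X+xc^T)v=\tau x-a$. By Lemma 2.2, each $x\in F$ therefore determines a unique solution $v(x),\lambda(x)$ of (2.4), and this solution depends continuously on $x$.

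**Theorem 2.3.** *Let $\mathcal U=\emptyset$ and $F\ne\emptyset$, and let $(a,\tau)$ be admissible. Then $\lambda(x)$ is positive throughout $F$ or negative throughout $F$. In the positive (negative) case, the set*

$$\mathcal L=\{v: a+Xv\ge(\le)\,0,\ \ b+Yv\ge(\le)\,0\}$$

*has a least (greatest) element $\bar v$, which satisfies $c^T\bar v<(>)\,\tau$ and $(a+X\bar v)^T(b+Y\bar v)=0$. The vector*

$$\bar x=\frac{a+X\bar v}{\tau-c^T\bar v}$$

*solves both $(q,M)$ and $(p,q,M)$. It is the only solution of $(p,q,M)$ if $f>0$ or if $g(\bar x)>0$.*

*Proof:* By admissibility, the continuous function $\lambda(x)$ has no zero on the convex set $F$, so its sign is constant. Negating $(a,\tau)$ negates $b$, $v(x)$ and $\lambda(x)$. It turns the negative case into the positive one, with $-\mathcal L$ and $-\bar v$ in place of $\mathcal L$ and $\bar v$, and with the same $\bar x$. We may therefore assume $\lambda(x)>0$ on $F$.

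By (2.4) and (2.5), $v(x)\in\mathcal L$ for every $x\in F$. So $\mathcal L$ is nonempty, and Lemma 2.1 gives its least element $\bar v$. Since $\bar v\le v(x)$ and $c\geq 0$,

$$\bar\lambda:=\tau-c^T\bar v\ \ge\ \lambda(x)>0.$$

The triple $(\bar x,\bar v,\bar\lambda)$ satisfies (2.4), hence also (2.5), and so $\bar x\in F$.

Suppose the $i$th components of $a+X\bar v$ and $b+Y\bar v$ were both positive. A small decrease of $\bar v_i$ would leave them positive and, by the Z-property, would decrease no other component. This would give a smaller element of $\mathcal L$, which is impossible. Hence $(a+X\bar v)^T(b+Y\bar v)=0$, and $\bar x$ solves $(q,M)$.

Every triple satisfying (2.4) and (2.5) has $\lambda g(x)=r^Ta+s^Tb+f^Tv$. Subtract the instance for $\bar x$ from the instance for $x\in F$, and use $\bar\lambda=\lambda(x)+c^T(v(x)-\bar v)$. The result is

$$\lambda(x)\,\bigl[g(x)-g(\bar x)\bigr]=\bigl[f+g(\bar x)\,c\bigr]^T\bigl(v(x)-\bar v\bigr). \tag{2.6}$$

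Both vectors on the right are nonnegative, so $\bar x$ solves $(p,q,M)$. If $f>0$ or $g(\bar x)>0$, then $f+g(\bar x)c>0$, in the latter case by (2.1). Any optimal $x$ then has $v(x)=\bar v$, and (2.4) gives $x=\bar x$. $\square$

### 2.4. The cases of nonsingular and singular $X$

It remains to choose the pair $(a,\tau)$.

*Proof of Theorem 1.1(b):* Take $(a,\tau)=(0,1)$, so that $b=q$. This pair is admissible because $Xv=0$ forces $v=0$. From (2.4) we get $v(x)=\lambda(x)X^{-1}x$, and hence

$$\lambda(x)\,(1+c^TX^{-1}x)=1.$$

So $1+c^TX^{-1}x$ has the sign of $\lambda(x)$. Theorem 2.3 now gives all the assertions, including uniqueness, with $\mathcal L=\mathcal L_1$. $\square$

*Proof of Theorem 1.1(c):* By Lemma 2.2, the singular matrix $X$ differs from a nonsingular matrix by one of rank at most one. So its rank is $n-1$. Take $(a,\tau)=(u^1,0)$, so that $b=Mu^1$. For every $v$ we have $(u^1+Xv)^Tu^1=\|u^1\|^2>0$. Hence the pair is admissible, and (2.4) gives

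$$\lambda(x)\,x^Tu^1=\|u^1\|^2.$$

So $x^Tu^1$ has the sign of $\lambda(x)$. Theorem 2.3 gives the remaining assertions, with $\mathcal L=\mathcal L_2$. $\square$

This completes the proof of Theorem 1.1.

**Remark.** When $\mathcal U=\emptyset$ and a feasible point $x^0$ is known, neither the rank of $X$ nor a sign has to be determined. The pair $(x^0,1)$ is admissible, since $x^0+Xv=0$ and $c^Tv=1$ would make $v$ a nonzero null vector of $X+x^0c^T$. Moreover $v(x^0)=0$ and $\lambda(x^0)=1$, so the positive case holds. Thus both problems are solved by $(x^0+X\bar v)/(1-c^T\bar v)$, where $\bar v$ is the least element of

$$\{v: x^0+Xv\ge0,\ \ w(x^0)+Yv\ge0\}.$$

**Example 2.4.** The data of [3, Example 2.16] are

$$q=\begin{pmatrix}0\\-1\end{pmatrix},\quad M=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\quad X=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad Y=\begin{pmatrix}0&0\\0&1\end{pmatrix},$$

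with $c=e$, $r=(1,0)^T$ and $s=(0,1)^T$. Here $\mathcal U=\emptyset$ and $X$ is singular. For $x^0=(1,3)^T$ we have $w(x^0)=(3,1)^T$, and the set in the remark is $\{v:v\ge-e\}$. Its least element $-e$ yields the solution $\bar x=\frac13(0,3)^T=(0,1)^T$. $\square$

We close by noting that the uniqueness assertion for $g(\bar x)>0$ also recovers Mangasarian's conclusion about *every* solution of the linear program.

**Corollary 2.5** (Mangasarian [7]). *Assume (M1)–(M3) and $F\ne\emptyset$. Then $(p,q,M)$ has a solution, and each of its solutions solves $(q,M)$.*

*Proof:* By Theorem 1.1, $g$ attains its minimum on $F$. If the minimum is $0$, the last paragraph of Section 2.2, which does not use $\mathcal U\neq\emptyset$, shows that every minimizer solves $(q,M)$. If the minimum is positive, then $\mathcal U=\emptyset$ by Section 2.2. Theorem 2.3, applied to any admissible pair, then shows that the only minimizer is $\bar x$, which solves $(q,M)$. $\square$
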